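# On the Identifiability of Mixture Models from Grouped Samples with Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture model with grouped samples, each group of observations is drawn iid from its own random probability measure. If this measure takes only $m$ values, groups of size $2m-1$ are known to identify its law. We prove sharp results of this kind when it takes a continuum of values. Each group belongs to one of $m$ classes with unknown distributions and is modified by an effect of its own, whose law is unknown and may depend on the class.

When the effect is a $p$-dimensional exponential tilt, on any sample space, groups of size $2m+p-1$ identify the model. Size $2(m+p)-1$ suffices if the tilting statistic is unknown, and size $2(m+p)$ distinguishes the model from every other mixing measure. The only assumption is that the statistic is not confined to countably many hyperplanes. When the effect is a shift, size $2m$ suffices provided that either the components or the effects have exponential tails. This is a Kotlarski lemma for mixtures. None of these group sizes can be lowered. The same method identifies nonparametric factor mixture models, with $m$ classes and $p$ factors, from $2(m+p)-1$ measurements.

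## 1 Introduction

A grouped sample is generated in two stages. A probability measure $\mu$ is drawn from a mixing measure $\mathscr P$, and then $X_1,\dots,X_n$ are drawn iid from $\mu$. We observe many independent groups, all of the same size $n$. The basic question is how large $n$ must be for the law of a group to determine $\mathscr P$.

Vandermeulen and Scott (2015) answered this question for finite mixtures. If $\mathscr P$ has $m$ atoms then $n=2m-1$ suffices, whatever the atoms are, and $2m-2$ does not. Finiteness means that two groups in the same class have exactly the same distribution. It cannot simply be dropped, since $n$ tosses of a random coin reveal only $n$ moments of its bias.

In this paper every group may have a different distribution. A group in class $k$ is drawn from a modification $\mu_k^\theta$ of an unknown measure $\mu_k$, where $\theta$ is an unobserved continuous effect. We show that a bounded group size still identifies the classes, their weights and the law of the effect within each class. For exponential tilts and for shifts we find the exact bound.

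### 1.1 Applications of Mixtures with Group Effects

Shifts describe individual effects in panel data and batch effects in laboratory measurements. The classes are then subpopulations that differ in the shape of their distribution.

Exponential tilts describe selection bias, and also generalized linear models with an unspecified reference distribution (Rathouz and Gao, 2009). If the tilting statistic is unknown, we obtain latent variable models whose log-density is linear in an unknown feature map. Such models appear in representation learning, where identification is often based on knowing the distribution of each group (Hyvärinen and Morioka, 2016). In our setting no individual group distribution can be estimated.

Factor mixture models (Lubke and Muthén, 2005) add continuous factors to a latent class model to account for dependence within classes. They are usually fitted under Gaussian assumptions.

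### 1.2 How Many Observations Does a Continuous Effect Cost?

A $p$-dimensional family can be made to pass through $p+1$ mutually absolutely continuous measures. So $m$ such families can contain a finite mixture with $m+p$ components, and the group size must be large enough for that mixture. We show that the rest of the continuum costs nothing more. The sharp group sizes are as follows.

| Model | Unique within the model | Unique among all mixing measures |
|---|---|---|
| No effects (Vandermeulen and Scott, 2015, 2019) | $2m-1$ | $2m$ |
| Tilts, known statistic | $2m+p-1$ | $2(m+p)$ |
| Tilts, unknown statistic | $2(m+p)-1$ | $2(m+p)$ |
| Shifts in $\mathbb R^d$ | $2m$ | $2m+2$ |

The last column yields a consistent estimator that uses no knowledge of $m$, $p$ or the type of effect.

## 2 Related Work

The bound $2m-1$ was obtained on discrete domains by Rabani, Schulman and Swamy (2014) and on arbitrary sample spaces by Vandermeulen and Scott (2015). Linear independence conditions reduce it (Allman, Matias and Rhodes, 2009; Vandermeulen and Saitenmacher, 2024). These results concern finitely many components.

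For continuous latent variables, Hu and Schennach (2008) identify the model from three measurements under injectivity conditions. Injectivity fails as soon as there are two classes of shifts, because shifting $\mu_1$ by a draw from $\mu_2$ gives the same law as shifting $\mu_2$ by a draw from $\mu_1$. Le, Bariletto, Rinaldo and Ho (2026) study infinite mixtures of a specified kernel. Chakraborty and Nguyen (2026) study mixtures of noisy measures on low-dimensional affine spaces.

Several of our statements are classical when $m=1$. Theorem 2(a) is then a form of the lemma of Kotlarski (1967); see Evdokimov and White (2012) for versions with tail conditions. Theorem 2(c) is then the recovery of a distribution from differences of three observations (Kagan, Linnik and Rao, 1973). A tilt with a known statistic can be removed by conditioning, as in Liang and Qin (2000). Applying the finite mixture theorem to differences within triples gives the bound $6m-3$ in Theorem 2(c), where the sharp bound is $2m+1$. To our knowledge the sharp bounds for several classes with effects are new.

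Our main tool is a dimension count for spaces of vectors that depend analytically on a parameter. Without the parameter, such counts are familiar from linear versions of Kneser's theorem (Mirandola and Zémor, 2015). Splitting a relation in order to match its terms follows Lovitz and Petrov (2023). Lemma 10 is a flat extension argument in the spirit of Curto and Fialkow (1996) and Vandermeulen and Scott (2019). Other borrowed steps are credited where they occur.

## 3 Problem Setup

Let $(\Omega,\mathcal F)$ be a measurable space. Let $\mathcal D$ be its set of probability measures, with the $\sigma$-algebra generated by the evaluations $\mu\mapsto\mu(A)$. A *mixing measure* is any probability measure $\mathscr P$ on $\mathcal D$. The law of a group of size $n$ is
$$V_n(\mathscr P)=\int\mu^{\times n}\,d\mathscr P(\mu).$$
It determines the laws of smaller groups by marginalization.

**Tilts.** Let $T:\Omega\to\mathbb R^p$ be measurable. Whenever $Z_\mu(\theta)=\int e^{\langle\theta,T\rangle}d\mu$ is finite, put
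$$d\mu^\theta=Z_\mu(\theta)^{-1}e^{\langle\theta,T\rangle}\,d\mu .$$
We call $\mu$ *diffuse* if the law of $T$ under $\mu$ is not concentrated on a countable union of affine hyperplanes. For $p=1$ this says that the law is not purely atomic. For $p=0$ every measure is diffuse.

**Shifts.** Let $\Omega=\mathbb R^d$ and let $\mu^\theta$ be the translate of $\mu$ by $\theta\in\mathbb R^d$. A finite complex measure $\sigma$ is *light* if $\int e^{c|x|}\,d|\sigma|<\infty$ for some $c>0$. Its Fourier transform $\hat\sigma$ is then real analytic.

In either case the *orbit* of $\mu$ is the set of all $\mu^\theta$. Two orbits are equal or disjoint. We study mixing measures
$$\mathscr P=\sum_{k=1}^m\int\delta_{\mu_k^\theta}\,\lambda_k(d\theta),\tag{1}$$
where the $\lambda_k$ are nonnegative measures whose masses sum to one. The mass of $\lambda_k$ is the weight of class $k$ and may be zero. We consider three families:

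- $\mathcal T(m,T)$: tilts, with diffuse $\mu_k$ and arbitrary $\lambda_k$ on $\{Z_{\mu_k}<\infty\}$.
- $\mathcal S_1(m)$: shifts, with light $\mu_k$ and arbitrary $\lambda_k$.
- $\mathcal S_2(m)$: shifts, with arbitrary $\mu_k$ and light $\lambda_k$.

We may move $\mu_k$ along its orbit, and translate $\lambda_k$ accordingly, without changing $\mathscr P$. We may also relabel classes, discard empty ones and merge those with the same orbit. Propositions 8 and 9 show that (1) has no other ambiguity within a given family.

## 4 Results

Our first theorem holds on every sample space. Its case $p=0$ is the finite mixture theorem.

**Theorem 1.** *Let $\mathscr P\in\mathcal T(m,T)$, where $T$ has dimension $p$. Let $\mathscr Q$ be a mixing measure with $V_n(\mathscr Q)=V_n(\mathscr P)$. Then $\mathscr Q=\mathscr P$ in each of the following cases.*

*(a) $n\ge 2m+p-1$ and $\mathscr Q\in\mathcal T(m,T)$.*

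*(b) $n\ge 2(m+p)-1$ and $\mathscr Q\in\mathcal T(m,T')$ for some $p$-dimensional statistic $T'$.*

*(c) $n\ge 2(m+p)$.*

For shifts the bounds do not depend on the dimension.

**Theorem 2.** *Let $\mathcal S$ be either $\mathcal S_1(m)$ or $\mathcal S_2(m)$.*

*(a) If $\mathscr P,\mathscr Q\in\mathcal S$ and $V_{2m}(\mathscr P)=V_{2m}(\mathscr Q)$, then $\mathscr P=\mathscr Q$.*

*(b) If $\mathscr P\in\mathcal S$ and $\mathscr Q$ is any mixing measure with $V_{2m+2}(\mathscr P)=V_{2m+2}(\mathscr Q)$, then $\mathscr P=\mathscr Q$.*

*(c) Let $n=2m+1$. Suppose two finite mixtures, each with at most $m$ components, all light, give the same law to $(X_1-X_n,\dots,X_{n-1}-X_n)$. Then they give the same weight to every orbit.*

Part (c) covers fixed effects. The shift of each group may be chosen in any way, even after its observations have been drawn.

**Theorem 3.** *For all $m\ge1$ and $p\ge0$, each of the six assertions in Theorems 1 and 2 becomes false if its group size is reduced by one. If diffuseness is dropped from Theorem 1(a), or both tail conditions are dropped from Theorem 2(a), then no group size suffices, even for $m=1$.*

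The method also applies when the measurements in a group have different distributions. In a *factor mixture* we draw a class $k\in\{1,\dots,m\}$ with probability $w_k>0$ and observe
$$X=A\theta+\varepsilon\in\mathbb R^n ,$$
where $A$ is an unknown $n\times p$ matrix. Given the class, $\theta,\varepsilon_1,\dots,\varepsilon_n$ are independent, $\theta$ has an unknown class-dependent law, and $\varepsilon_j$ has an unknown light law $\mu_{kj}$.

**Theorem 4.** *Consider a factor mixture with $n\ge2(m+p)-1$ such that*

1. *for each $j$, no two of $\mu_{1j},\dots,\mu_{mj}$ are translates of each other;*
2. *any $p$ rows of $A$ are linearly independent;*
3. *in each class, $\theta$ has a finite nonsingular covariance matrix.*

*Suppose another factor mixture, with at most $m$ classes and at most $p$ factors, gives the same law to $X$. It need not satisfy conditions 1–3. Then after relabeling it has the same weights, and in each class the same laws of $\varepsilon_1,\dots,\varepsilon_n$ and $A\theta$ up to translation. Its loading matrix has the same column space as $A$.*

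For $m=1$ this bound is the number $2p+1$ of Anderson and Rubin (1956). We do not claim that it is optimal for all $m$ and $p$.

Uniqueness among all mixing measures gives consistency at a fixed group size.

**Corollary 5.** *Let $\Omega$ be Polish, with its Borel sets. Let $\mathscr P$ and $n$ be as in Theorem 1(c), or as in Theorem 2(b) with $n=2m+2$. Let $E_G$ be the empirical law of $G$ independent groups. Suppose $\hat{\mathscr P}_G$ minimizes the bounded Lipschitz distance between $V_n(\mathscr Q)$ and $E_G$, to within $1/G$, over all mixing measures $\mathscr Q$. Then $\hat{\mathscr P}_G\to\mathscr P$ weakly, almost surely.*

## 5 Tensor Powers of Orbits

The finite mixture theorem rests on the fact that $r$ distinct probability measures have linearly independent $(r-1)$-th tensor powers. We need a corresponding statement for $r$ entire orbits.

### 5.1 An Elimination Lemma

"Analytic" will mean real analytic with complex values. A statement holds for *generic* $s$ in a connected open set if it holds off the zero set of some nonzero analytic function. We write $\odot$ for the coordinatewise product on $\mathbb C^r$ and $1_C$ for the indicator vector of a set $C$. A vector $a$ *annihilates* a subspace if $\sum_k a_ku_k=0$ for all $u$ in it.

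Fix the following data:

- nonempty connected open sets $O_0,\dots,O_N\subset\mathbb R^p$;
- nonempty sets $\mathcal X_1,\dots,\mathcal X_N$;
- maps $T_j:\mathcal X_j\to\mathbb R^p$ with $O_j+T_j(\mathcal X_j)\subset O_{j-1}$;
- maps $\varphi_j=(\varphi_{j1},\dots,\varphi_{jr}):\mathcal X_j\to(\mathbb C\setminus\{0\})^r$;
- an analytic map $\psi:O_0\to\mathbb C^r$, no coordinate of which vanishes identically.

No regularity is required of $T_j$ or $\varphi_j$. For $s\in O_j$ let $U_j(s)\subset\mathbb C^r$ be the span of all the *generators*
$$\varphi_1(x_1)\odot\cdots\odot\varphi_j(x_j)\odot\psi\big(s+T_1(x_1)+\dots+T_j(x_j)\big).$$
Thus $U_0(s)$ is spanned by $\psi(s)$, and
$$U_j(s)=\sum_{x\in\mathcal X_j}\varphi_j(x)\odot U_{j-1}(s+T_j(x)).\tag{2}$$

We say that indices $k$ and $l$ are *linked at step $j$* if there is a nonzero quotient $h$ of analytic functions on $O_{j-1}$ such that the function
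$$s\mapsto\frac{\varphi_{jl}(x)}{\varphi_{jk}(x)}\,h(s+T_j(x)),\qquad s\in O_j,\tag{3}$$
is the same for all $x\in\mathcal X_j$. In our applications a link will force two components into the same orbit.

**Lemma 6.** *Let $N\ge r-1$.*

*(i) If $r\ge2$, there is a step $j$ with the following property. Whenever no index in $C$ is linked at step $j$ to an index outside $C$, we have $1_C\odot U_N(s)\subset U_N(s)$ for generic $s$.*

*(ii) If no two distinct indices are linked at any step, then $U_N(s)=\mathbb C^r$ for generic $s$.*

**Proof.** Let $\rho_j=\max_s\dim U_j(s)$. The generators are analytic in $s$. By considering a nonzero minor, we see that some fixed $\rho_j$ of them form a basis of $U_j(s)$ for generic $s$.

Fix $x\in\mathcal X_j$. By the identity theorem, a property that is generic on $O_{j-1}$ holds at $s+T_j(x)$ for generic $s\in O_j$. So (2) gives
$$1=\rho_0\le\rho_1\le\dots\le\rho_N .$$
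If $\rho_N=r$, both assertions hold. Otherwise, since $N\ge r-1$, there is a step with $\rho_{j-1}=\rho_j$. For each $x\in\mathcal X_j$ and generic $s$, comparing dimensions in (2) gives
$$U_j(s)=\varphi_j(x)\odot U_{j-1}(s+T_j(x)).\tag{4}$$

Choose a set $I$ of $\rho_j$ coordinates on which our basis of $U_{j-1}$ has a nonzero minor. By Cramer's rule there are quotients $h_{lk}$ of analytic functions such that, for generic $s$,
$$U_{j-1}(s)=\Big\{u:\ u_l=\sum_{k\in I}h_{lk}(s)u_k\ \text{ for all } l\notin I\Big\}.\tag{5}$$
By (4), $U_j(s)$ has a description of the same form, whose coefficients are the functions (3) with $h=h_{lk}$. For a given $I$, a subspace has at most one such description. These coefficients therefore do not depend on $x$. Hence $h_{lk}\equiv0$ unless $k$ and $l$ are linked at step $j$.

Let $C$ be as in (i). No equation in (5) involves indices both inside and outside $C$. So $U_{j-1}(s)$ is stable under multiplication by $1_C$ for generic $s$. Each of the finitely many generators in our basis of $U_N(s)$ lies in a subspace of $U_N(s)$ of the form $v\odot U_{j-1}(s+y)$, with $v$ and $y$ fixed. These subspaces are generically stable under $1_C$, which proves (i).

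For (ii), apply (i) to singletons. A fixed generator of $U_N(s)$ generically has no zero coordinate, so $U_N(s)$ contains every coordinate vector. ∎

### 5.2 Linear Independence of Orbits

For tilts we need two properties of diffuse laws. They are proved in the appendix.

**Lemma 7.** *Let $p\ge1$ and let $\nu$ be a probability measure on $\mathbb R^p$ that is not concentrated on countably many hyperplanes. Let $D$ be the interior of the convex hull of its support, and let $S$ be a Borel subset of the support with $\nu(S)=1$.*

*(i) Let $j\ge1$ and let $h$ be a nonzero quotient of analytic functions on $(j+1)D$. If the functions $h(\cdot+y)$, $y\in S$, are proportional on $jD$, then $h(s)=ce^{\langle\gamma,s\rangle}$ for some $c\in\mathbb C$ and $\gamma\in\mathbb C^p$.*

*(ii) If $\Delta$ is a nonzero analytic function on $pD$, there are $y_1,\dots,y_p\in S$ whose sum lies in $pD$ and is not a zero of $\Delta$.*

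The next two propositions concern relations
$$\sum_{k=1}^r\int(\mu_k^\theta)^{\times n}\,\sigma_k(d\theta)=0,\tag{6}$$
where $\mu_1,\dots,\mu_r$ have distinct orbits and the $\sigma_k$ are finite complex measures.

**Proposition 8.** *For tilts, suppose that all $\mu_k$ are diffuse and $n\ge r-1+p$. Then (6) implies that every $\sigma_k$ is zero.*

**Proof.** We use induction on $r$. We may assume that $n=r-1+p$ and, for a contradiction, that every $\sigma_k$ is nonzero.

Suppose first that $\mu_l(A)=0<\mu_k(A)$ for some $k$, $l$ and $A$. Evaluate the last coordinate of (6) on $A$. This gives a relation of order $n-1$ in which each $\sigma_i$ is multiplied by the function $\theta\mapsto\mu_i^\theta(A)$. The $l$-th term vanishes and the $k$-th measure remains nonzero, contradicting the inductive hypothesis.

So the $\mu_k$ are mutually absolutely continuous. Choose densities $f_k=d\mu_k/d\mu_1$ with values in $(0,\infty)$. By Fubini's theorem, for $\mu_1^{\times n}$-almost every tuple,
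$$\sum_{k=1}^r\psi_k\Big(\sum_{j=1}^nT(x_j)\Big)\prod_{j=1}^nf_k(x_j)=0,
\qquad
\psi_k(s)=\int\frac{e^{\langle\theta,s\rangle}}{Z_{\mu_k}(\theta)^n}\,\sigma_k(d\theta),\tag{7}$$
and the integrals converge absolutely.

Let $\nu$ be the law of $T$ under $\mu_1$, and let $D$ be as in Lemma 7. For $p=0$, $D$ is a point. The set on which $\psi_k$ converges absolutely is convex and carries the law of $\sum_jT(x_j)$. Its closure therefore contains $nD$, and by convexity so does its interior. Thus $\psi_k$ is analytic on $nD$. It is not identically zero, by uniqueness of Laplace transforms.

Let $\mathcal X$ be the support of the law of $(T,f_1,\dots,f_r)$ in $\mathbb R^p\times(0,\infty)^r$. Regard $T$ and $f=(f_1,\dots,f_r)$ as coordinate maps on $\mathcal X$. By continuity, (7) holds for every tuple in $\mathcal X^n$ with $\sum_jT(x_j)\in nD$. Put $S=T(\mathcal X)$, a $\sigma$-compact set of full $\nu$-measure.

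Apply Lemma 6 with
$$N=r-1,\qquad O_j=(n-j)D,\qquad(\mathcal X_j,T_j,\varphi_j)=(\mathcal X,T,f).$$
The required inclusions hold because $D$ is open and convex and $S\subset\overline D$.

If $k$ and $l$ are linked, then the function $h$ in (3) is an exponential by Lemma 7(i), or a constant if $p=0$. Hence $f_l/f_k=ce^{-\langle\gamma,T\rangle}$. Taking absolute values, we may assume that $\gamma$ is real. So $\mu_l$ is a tilt of $\mu_k$, and $k=l$.

Consequently $U_N(s)=\mathbb C^r$ for generic $s\in pD$. By Lemma 7(ii), this holds at some point $s=T(x_1)+\dots+T(x_p)\in pD$. But (7) says that the nonzero vector $f(x_1)\odot\cdots\odot f(x_p)$ annihilates $U_N(s)$, a contradiction. For $p=0$ this vector is $(1,\dots,1)$ and Lemma 7 is not needed. ∎

**Proposition 9.** *For shifts, suppose that $n\ge r$ and that either all $\sigma_k$ or all $\mu_k$ are light. Then (6) implies that every $\sigma_k$ is zero.*

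**Proof.** We again use induction on $r$, and assume that $n=r$ and that every $\sigma_k$ is nonzero. The Fourier transform of (6) is
$$\sum_{k=1}^r\hat\sigma_k(t_1+\dots+t_n)\prod_{j=1}^n\hat\mu_k(t_j)=0.\tag{8}$$
If $\hat\mu_l(t)=0\ne\hat\mu_k(t)$ for some $k$, $l$ and $t$, fix $t_n=t$. This gives a relation of order $n-1$ with measures $\hat\mu_i(t)e^{\mathrm i\langle t,\theta\rangle}\sigma_i(d\theta)$, which contradicts the inductive hypothesis. So all the $\hat\mu_k$ are nonzero on the same set $\mathcal X$, which contains a neighborhood of the origin.

We use Lemma 6 with $N=r-1$, $O_j=\mathbb R^d$, $\mathcal X_j=\mathcal X$, $\varphi_j=(\hat\mu_k)_k$ and $T_j(t)=\pm t$. Suppose $k$ and $l$ are linked, and put $R=\hat\mu_l/\hat\mu_k$. Comparing $t$ with $0$ in (3) gives
$$R(t)h(s\pm t)=h(s),\qquad t\in\mathcal X .$$
Thus $\nabla h/h$ is invariant under all small translations, and $h$ is an exponential. It follows that $R(t)=e^{\langle\gamma,t\rangle}$ on $\mathcal X$. Since $R(-t)=\overline{R(t)}$, the vector $\gamma$ is purely imaginary. Both transforms vanish off $\mathcal X$, so $\mu_l$ is a translate of $\mu_k$ and $k=l$. Hence $U_N(s)=\mathbb C^r$ for generic $s$, for either sign and any admissible $\psi$.

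If the $\sigma_k$ are light, take $\psi=(\hat\sigma_k)_k$ and $T_j(t)=t$. Setting $t_1=s$ in (8) shows that $(\hat\mu_k(s))_k$ annihilates $U_N(s)$. This vector is nonzero for all small $s$, a contradiction.

If the $\mu_k$ are light, take $\psi=(\hat\mu_k)_k$ and $T_j(t)=-t$. Setting $t_1=s-t_2-\dots-t_n$ shows that $(\hat\sigma_k(s))_k$ annihilates $U_N(s)$. So every $\hat\sigma_k$ vanishes on a dense set, again a contradiction. ∎

### 5.3 Comparison with Arbitrary Mixing Measures

Call $\mathscr P$ *$\ell$-complete* if the only $g\in L^2(\mathscr P)$ with $\int g(\mu)\mu^{\times\ell}\,d\mathscr P(\mu)=0$ is $g=0$.

**Lemma 10.** *Let $\mathscr P$ be $\ell$-complete. Then $\mathscr Q=\mathscr P$ if either*

*(i) $V_{2\ell+2}(\mathscr Q)=V_{2\ell+2}(\mathscr P)$, or*

*(ii) $V_{2\ell+1}(\mathscr Q)=V_{2\ell+1}(\mathscr P)$ and $\mathscr Q$ is also $\ell$-complete.*

**Proof.** Let $\Pi_j$ be the real span of the functions $\mu\mapsto\mu(A_1)\cdots\mu(A_j)$. These spaces increase with $j$ and contain the constants. Completeness implies that $\Pi_\ell$ is dense in $L^2(\mathscr P)$. In both cases the identity map on $\Pi_\ell$ extends to an isometry $J:L^2(\mathscr P)\to L^2(\mathscr Q)$.

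We claim that $J(fg)=f\,Jg$ for $f\in\Pi_1$ and $g\in\Pi_\ell$. In case (i), the identity map is isometric on $\Pi_{\ell+1}$, so it agrees there with $J$. In case (ii), for every $h\in\Pi_\ell$,
$$\langle J(fg),h\rangle_{\mathscr Q}=\langle fg,h\rangle_{\mathscr P}=\langle fg,h\rangle_{\mathscr Q},$$
and such $h$ are dense in $L^2(\mathscr Q)$. This proves the claim.

Since $f$ is bounded, the claim extends to every $g\in L^2(\mathscr P)$. Starting from $J1=1$, we get $JF=F$ for every polynomial $F$ in the evaluations. Therefore
$$\int F\,d\mathscr Q=\langle JF,J1\rangle_{\mathscr Q}=\int F\,d\mathscr P .$$
The evaluations are bounded, so their joint moments determine their joint laws. Hence $\mathscr P=\mathscr Q$. ∎

## 6 Proofs of Theorems

**Proof of Theorem 1.** For (a), choose one representative from each orbit occurring in $\mathscr P$ or $\mathscr Q$. There are $r\le2m$ of them. Write both mixing measures in the form (1) with these representatives, and let $\sigma_k$ be the difference of the two measures attached to the $k$-th. Then (6) holds with $n\ge r-1+p$. By Proposition 8, every $\sigma_k$ is zero.

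Next write $\mathscr P$ with distinct orbits and let $g\in L^2(\mathscr P)$. Applying Proposition 8 to $\sigma_k(d\theta)=g(\mu_k^\theta)\lambda_k(d\theta)$ shows that $\mathscr P$ is $(m+p-1)$-complete. In case (b) the same is true of $\mathscr Q$. Lemma 10 now gives (b) and (c). ∎

**Proof of Theorem 2.** Part (a) follows from Proposition 9 in the same way.

For (b), note that if $\lambda_k$ is light and $g\in L^2(\mathscr P)$, then $g(\mu_k^\theta)\lambda_k(d\theta)$ is light by the Cauchy–Schwarz inequality. So in both families Proposition 9 shows that $\mathscr P$ is $m$-complete, and Lemma 10(i) applies.

For (c), condition on the component. The differences are then $2m$ iid draws from it, all shifted by the independent variable $-X_n$. They form a group of size $2m$ from a member of $\mathcal S_1(m)$ with the same orbits and weights. By the proof of (a), the measures attached to each orbit agree, and so do their masses. ∎

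**Proof of Theorem 3.** For distinct real numbers $b_1,\dots,b_r$, put
$$c_k=\prod_{l\ne k}(b_k-b_l)^{-1},\qquad\beta=\sum_kb_k .$$
The signs of the $c_k$ alternate as the nodes increase, and the largest node has positive sign. The standard divided difference identities are
$$\sum_kc_kb_k^{\,e}=\begin{cases}0,&0\le e\le r-2,\\ 1,&e=r-1,\\ \beta,&e=r.\end{cases}\tag{9}$$
A nonzero signed measure on $\mathcal D$ that is sent to zero by $V_n$ has total mass zero. Its positive and negative parts, once normalized, are distinct mixing measures with the same group law.

*Tilts.* We adapt the collinear example of Vandermeulen and Scott (2015). For $b>0$ let $\nu_b$ have density $(x+b)/(b+\frac12)$ on $[0,1]$. With $r=n+2$ positive nodes, (9) gives
$$\sum_kc_k(b_k+\tfrac12)^n\,\nu_{b_k}^{\times n}=0 .$$
We obtain two finite mixtures, with $\lceil n/2\rceil+1$ and $\lfloor n/2\rfloor+1$ atoms, that have the same group law.

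Suppose one of them has $m+p'$ atoms. Fix one of its nodes $b$ and choose $p'$ others. For each chosen node $b'$, use
$$\log\frac{x+b'}{x+b}$$
as a coordinate of the statistic. Then $\nu_{b'}$ is a tilt of $\nu_b$, so the mixture occupies at most $m$ orbits. The functions $1,\log(x+b_1),\dots,\log(x+b_r)$ are analytic and linearly independent. Hence every $\nu_{b_k}$ is diffuse, even for the statistic obtained by concatenating the coordinates chosen for the two mixtures.

- For $n=2m+p-2$, the two values of $p'$ are $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$. The concatenated statistic has dimension $p$, so Theorem 1(a) is sharp.
- For $n=2(m+p)-2$, both mixtures have $m+p$ atoms, so Theorem 1(b) is sharp.
- For $n=2(m+p)-1$, the smaller mixture has $m+p$ atoms, so Theorem 1(c) is sharp.

*Shifts.* It is enough to work on $\mathbb R$, which embeds in $\mathbb R^d$. Let $f$ be the standard logistic density, so that $|f'|\le f$, and let $\phi$ be its characteristic function. For $|b|\ge2$ let $\eta_b$ have density $f-f'/b$. This is a light probability measure with
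$$\hat\eta_b(t)=\phi(t)\,\frac{b+\mathrm it}{b}.$$
For different $b$, the ratio of these transforms is a nonconstant rational function. So the $\eta_b$ have distinct orbits.

Given $t_1,\dots,t_n$ with sum $s$, put
$$F(z)=\prod_j(z+\mathrm it_j)=z^n+\mathrm is\,z^{n-1}+\cdots .$$
With $r=n+1$ nodes, (9) gives $\sum_kc_kF(b_k)=1$ and $\sum_kc_kb_kF(b_k)=\beta+\mathrm is$. Therefore
$$\sum_kc_k(\beta-b_k+\mathrm is)F(b_k)=0 .$$
Suppose every $\beta-b_k$ is at least 2. After multiplication by $\phi(s)\prod_j\phi(t_j)$, the last identity is (8) for
$$\mu_k=\eta_{b_k},\qquad\sigma_k=c_kb_k^{\,n}(\beta-b_k)\,\eta_{\beta-b_k}.$$
All these measures are light, and $\sigma_k$ has the sign of $c_kb_k^n$.

- For $n=2m-1$, take the nodes $2,3,\dots,2m+1$. There are $m$ measures of each sign, so Theorem 2(a) is sharp.
- For $n=2m+1$, take the nodes $-2,3,4,\dots,2m+3$. The signs are $+,+,-,+,\dots,-,+$. Exactly $m$ are negative, so Theorem 2(b) is sharp.

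For Theorem 2(c), take $n=r=2m$ and the nodes $\pm2,\dots,\pm(m+1)$. Now (9) gives $\sum_kc_kF(b_k)=\beta+\mathrm is=\mathrm is$. Hence
$$\sum_kc_kb_k^{\,n}\prod_j\hat\eta_{b_k}(t_j)=0\qquad\text{whenever }\sum_jt_j=0 .$$
The coefficients alternate in sign. They give two mixtures of $m$ components, on different orbits, whose vectors of differences have the same law.

*The hypotheses.* Take $\Omega=\{0,1\}$ and $T(x)=x$. All nondegenerate Bernoulli laws form one orbit, and $V_n$ records only $n$ moments of the success probability. So diffuseness cannot be dropped.

For shifts we use gaps in the spectr, as in the study of higher-order correlations (Jaming and Kolountzakis, 2003). Let $g$ be a density whose characteristic function is supported in $[-1,1]$, and let $L=n+2$. Let $\mu_\pm$ have the densities
$$g(x)\left(1+\tfrac12\cos Lx\pm\tfrac12\cos L^2x\right).$$
Their transforms are supported within distance 1 of $0$, $\pm L$ and $\pm L^2$. They have opposite signs near $\pm L^2$ and agree elsewhere. In particular $\mu_+$ and $\mu_-$ are not translates.

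Give the effect the density $g$. If $\hat g(\sum_jt_j)\prod_j\hat\mu_\pm(t_j)\ne0$, then $|\sum_jt_j|\le1$. Since $nL+n+1<L^2$, equally many $t_j$ must lie near $L^2$ and near $-L^2$. The sign changes cancel, so the two group laws agree. ∎

**Proof of Theorem 4.** Use primes for the second model. We first match the classes.

Let the columns of an $n\times q$ matrix $B$ be a basis for the sum of the two column spaces, so that $q\le2p$. After reordering the measurements and changing the basis, we may assume that the first $q$ rows of $B$ form the identity matrix. Denote its other rows by $b_j$.

List the classes of both models together as $1,\dots,r$, where $r\le2m$. Equality of the characteristic functions of $X$ reads
$$\sum_{k=1}^ra_k(B^\top t)\prod_{j=1}^n\hat\mu_{kj}(t_j)=0.\tag{10}$$
Each $a_k$ is continuous. Its value at zero is the weight of class $k$, with a minus sign for classes of the second model.

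Put $s=B^\top t$, so that $(t_1,\dots,t_q)=s-\sum_{j>q}t_jb_j$. Apply Lemma 6 on $\mathbb R^q$, with one step for each $j>q$, and with
$$\psi_k(u)=\prod_{j\le q}\hat\mu_{kj}(u_j),\qquad T_j(t)=-tb_j,\qquad\varphi_{jk}=\hat\mu_{kj}.$$
Here $\mathcal X_j$ is an interval around zero on which none of the transforms vanishes. There are $N=n-q\ge r-1$ steps, and (10) says that $a(s)$ annihilates $U_N(s)$.

Suppose $k$ and $l$ are linked at step $j$, and put $R=\hat\mu_{lj}/\hat\mu_{kj}$. Then $R(t)h(s-tb_j)=h(s)$, so $R(t+t')=R(t)R(t')$ near zero. By continuity and Hermitian symmetry, $R(t)=e^{\mathrm ict}$ near zero for some real $c$. By analyticity, $\mu_{kj}$ and $\mu_{lj}$ are translates.

Take the step $j$ supplied by Lemma 6(i), and partition the classes according to the orbit of $\mu_{kj}$. For each block, the corresponding partial sum in (10) vanishes for generic $s$ and small $t_{q+1},\dots,t_n$. By continuity in $s$, and then analyticity in $t_{q+1},\dots,t_n$ at fixed $s$, it vanishes everywhere.

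By condition 1, a block contains at most one class of the first model. Evaluating at zero shows that such a block also contains a class of the second. The second model has at most $m$ classes, so every block is a pair. Paired classes have the same weight and the same conditional law of $X$.

It remains to treat one pair, for which we apply the minor argument of Anderson and Rubin (1956) to Hessians. In these classes $X$ has finite second moments, and hence so does $A'\theta'$. For $t$ near zero, let $H(t)$ and $H'(t)$ be the Hessians of the logarithms of the characteristic functions of $A\theta$ and $A'\theta'$. Both have rank at most $p$, and
$$H(t)-H'(t)=\operatorname{diag}\Big(\big(\log(\hat\mu'_{kj}/\hat\mu_{kj})\big)''(t_j)\Big)_{j\le n}.$$
Moreover $H(t)=AM(t)A^\top$, where $M(t)$ is nonsingular near zero by condition 3.

Fix $j$. Since $n\ge2p+1$, there are disjoint sets $I$ and $J$ of $p$ indices, neither containing $j$. The minors of $H$ and $H'$ with rows $I\cup\{j\}$ and columns $J\cup\{j\}$ both vanish. The two submatrices can differ only in the entry $(j,j)$. Its cofactor is
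$$\pm\det A_I\,\det M(t)\,\det A_J,$$
which is nonzero by condition 2. So $H_{jj}=H'_{jj}$ near zero.

Thus $\log(\hat\mu'_{kj}/\hat\mu_{kj})$ is linear near zero, and $\mu'_{kj}$ is a translate of $\mu_{kj}$. The product of the error transforms is nonzero on a dense set. Dividing by it shows that the law of $A'\theta'$ is a translate of that of $A\theta$. Comparing their covariance matrices gives equality of the column spaces. ∎

### 6.1 Discussion of the Proof of Theorem 1

The proof of Proposition 8 divides a group into two parts. It uses $r-1$ observations to produce a nonzero determinant $\Delta$, exactly as many as a finite mixture would require. The remaining $p$ observations serve only to reach a point where $\Delta$ does not vanish. This has two further consequences.

First, suppose that under every component the law of $T(X_1)+\dots+T(X_q)$ is not singular, for some $q\ge1$. The boundary of $qD$ and the zero set of $\Delta$ are Lebesgue null, so Lemma 7(ii) holds with $q$ summands. For models with this property, $q$ can replace $p$ in the bounds of Theorem 1. In particular, if $T(X)$ has a density, groups of size $2m$ suffice in part (a) however large $p$ is.

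Second, the argument covers counts. Let $p=1$, and suppose that under every component the law of $T$ has support $\{0,1,2,\dots\}$. Suppose also that the effects are compactly supported. The $\psi_k$ are then entire, so we can take $O_j=\mathbb R$. A link gives $h(s+1)=ch(s)$, whence $f_l/f_k$ is proportional to $|c|^{-T}$ and the two orbits coincide. The determinant $\Delta$ is a linear combination of products of translates of the $\psi_k$. It is therefore the Laplace transform of a nonzero compactly supported measure. By the Weierstrass theorem in the variable $e^\theta$, it cannot vanish at every nonnegative integer. So Theorem 1 holds for this family too, with $p=1$.

## 7 Conclusion

A mixture can be identified from groups of bounded size even when no two groups share a distribution and neither the components nor the effects follow a parametric model. For tilts with an unknown statistic, the finite mixture thresholds remain exact once $m$ is replaced by $m+p$. For shifts, one additional observation suffices in every dimension. The proofs use the commutativity of the effects, and they do not cover simultaneous changes of location and scale. Sharp bounds for that case, and rates of convergence in Corollary 5, are not established here.

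## Appendix A. Additional Proofs

**Proof of Lemma 7.** Remove a countable union of hyperplanes of maximal $\nu$-measure. What remains is a nonzero measure that gives mass zero to every hyperplane. Among the connected analytic submanifolds of $\mathbb R^p$ to which it gives positive mass, choose one of least dimension and call it $M$. Let $\nu'$ be the normalized restriction of that measure to $M$. We record two facts.

First, a nonzero analytic function $f$ on a connected open subset of $M$ is nonzero $\nu'$-almost everywhere on that subset. Indeed, in local coordinates each zero lies on one of the countably many sets
$$\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}.$$
These are analytic submanifolds of smaller dimension, so they are null. By Fubini's theorem and induction, the same conclusion holds on products of connected open subsets of $M$.

Second, if a connected open subset of $M$ has positive mass, its tangent spaces together span $\mathbb R^p$. Otherwise it would lie in a hyperplane.

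(i) Take $y_0\in M$ in the support of $\nu'$. Choose a ball $W\subset jD$ and a connected neighborhood $M_0$ of $y_0$ in $M$ such that $h$ is analytic and has no zero on $W+M_0$. Put $\omega=\nabla h/h$.

For $s\in W$, the hypothesis says that $y\mapsto\omega(s+y)$ is constant on $S\cap M_0$. By the first fact it is constant on $M_0$. Thus $\partial_v\omega=0$ on $W+y$ whenever $v$ is tangent to $M_0$ at $y$. By the identity theorem and the second fact, $\omega$ is constant. Hence $h$ is an exponential.

(ii) By the second fact, there are $p$ points of $M$ carrying tangent vectors that form a basis of $\mathbb R^p$. The sum map $M^p\to\mathbb R^p$ is a submersion at this tuple. By analyticity it is a submersion on a dense open set. Consequently $\Delta(y_1+\dots+y_p)$ does not vanish identically on any nonempty open subset of
$$Y=\{y\in M^p:\ y_1+\dots+y_p\in pD\}.$$
By the first fact it is nonzero almost everywhere on $Y$. It remains to show that $Y$ has positive probability.

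Draw $p+2$ independent points from $\nu'$. Almost surely they lie in $S$ and any $p+1$ of them are affinely independent. They then satisfy an affine dependence with no zero coefficient. Two of its coefficients have the same sign, say $c_1$ and $c_2$.

Suppose the average of the other $p$ points is not in $D$. Then some nonconstant affine function $L$, nonnegative on the support of $\nu$, vanishes at all of them. The dependence gives $c_1L(y_1)+c_2L(y_2)=0$, so $L(y_1)=0$. This contradicts affine independence. Thus almost surely some $p$ of the points have their sum in $pD$, and $Y$ has positive probability. ∎

**Proof of Corollary 5.** Almost surely $E_G\to V_n(\mathscr P)$ weakly. Since $\mathscr P$ is a candidate in the minimization, the triangle inequality gives $V_n(\hat{\mathscr P}_G)\to V_n(\mathscr P)$. In particular, the measures $V_1(\hat{\mathscr P}_G)$ are tight.

Given $\epsilon>0$, choose compact sets $K_j\subset\Omega$ with $V_1(\hat{\mathscr P}_G)(K_j^c)\le\epsilon4^{-j}$ for all $G$. The set
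$$\{\mu:\ \mu(K_j^c)\le2^{-j}\text{ for all }j\ge1\}$$
is weakly compact. By Markov's inequality it has $\hat{\mathscr P}_G$-measure at least $1-\epsilon$. So the sequence $\hat{\mathscr P}_G$ is tight.

The map $V_n$ is weakly continuous, so every subsequential limit $\mathscr Q$ satisfies $V_n(\mathscr Q)=V_n(\mathscr P)$. By Theorem 1(c) or Theorem 2(b), $\mathscr Q=\mathscr P$. ∎
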